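\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Vc}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pk}{\mathsf P}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ap}{\alpha_{op}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
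\allowdisplaybreaks

\title{How Many Samples Does Generative Adversarial\\ Imitation Learning Need to Converge Globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial imitation learning (GAIL) trains a policy against a learned reward. For nonlinear rewards and an objective that is $\mu$-strongly concave in the reward parameter, Guan, Xu and Liang proved that $\tO(\epsilon^{-3})$ samples suffice to reach a global optimum within $\epsilon$. We determine the minimax sample complexity of this problem up to logarithmic factors. With $S$ states, $A$ actions, effective horizon $H$ and $1$-Lipschitz rewards, it is $H^2/(\mu\epsilon)$ expert episodes and $SAH^3(\sigma^2/\epsilon^2+1/(\mu\epsilon))$ simulated transitions, where $\sigma$ is the range of the optimal reward. Some nonlinear classes incur an additive cost that is logarithmic in $1/\epsilon$. A regularizer centered at the zero reward gives $\sigma=0$, so a $1/\epsilon$ rate holds without any policy regularization. The key is a primal-dual policy step whose critic minimizes the actor's variance along with the Lagrangian. Given best-response rewards, the same step needs only $\tO(SAH^3/\epsilon^2)$ transitions for every bounded reward class, whatever its dimension. For entropy-regularized GAIL we obtain a $1/\epsilon$ rate whose leading term has the optimal factor $H^3$.
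\end{abstract}

\section{Introduction}

Imitation learning replaces the reward function of reinforcement learning (RL) by demonstrations. Behavioral cloning fits the demonstrated actions directly, and in a tabular model the number of demonstrations it needs grows with the number of states \citep{rajaraman}. Generative adversarial imitation learning (GAIL) \citep{ho} also uses the environment. It solves a min-max problem in which a reward tries to separate the learner from the expert while the learner tries to close the gap.

This problem is not convex in the policy. Nevertheless, \citet{guan} proved that several policy gradient methods solve it globally, for general Markov decision processes (MDPs) and nonlinear rewards, when the objective is strongly concave in the reward parameter. Their best method, based on trust region policy optimization (TRPO), uses $\tO(\epsilon^{-3})$ samples, or $\tO(\epsilon^{-2})$ if the MDP is entropy-regularized. For related formulations, later work has reached $\tO(\epsilon^{-2})$ without regularization \citep{shani22} and $\tO(\epsilon^{-1})$ when both the reward and the policy are regularized \citep{zhou}. To our knowledge the true cost of the problem has remained unknown. We address three questions.
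\begin{itemize}
\item How many expert episodes and transitions are necessary and sufficient, as a function of the accuracy, the size of the MDP, the horizon and the curvature together?
\item Is policy regularization needed for a $1/\epsilon$ rate?
\item Does a richer reward class require more interaction with the environment?
\end{itemize}

\subsection{Main Contributions}

\begin{table}[t]
\centering
\caption{Samples for $\epsilon$-global convergence, up to logarithmic factors and the lower-order terms given in the theorems. The rows for \citet{guan} show only the dependence on $\epsilon$.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Result & Expert episodes & Transitions\\ \hline
Strongly concave & TRPO-GAIL \citep{guan} & $\epsilon^{-3}$ & $\epsilon^{-3}$\\
& PD-GAIL (Theorem~\ref{thm:pd}) & $\frac{H^2C_r^2}{\mu\epsilon}$ & $SAH^3\big(\frac{\sigma^2}{\epsilon^2}+\frac{C_r^2}{\mu\epsilon}\big)$\\
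& Lower bound (Theorem~\ref{thm:low}) & $\frac{H^2C_r^2}{\mu\epsilon}$ & $SAH^3\big(\frac{\sigma^2}{\epsilon^2}+\frac{C_r^2}{\mu\epsilon}\big)$\\ \hline
Any class of range $R$ & BR-GAIL (Theorem~\ref{thm:br}) & depends on the class & $SAH^3R^2/\epsilon^2$\\ \hline
$\lambda$-regularized & TRPO-GAIL \citep{guan} & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
& Replay-GAIL (Theorem~\ref{thm:reg}) & $\frac{H^2C_r^2}{\mu\epsilon}$ & $\frac{SAH^3}{\epsilon}\big(\frac{\sigma_\lambda^2}{\lambda}+\frac{C_r^2}{\mu}\big)$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the results. There $H=(1-\gamma)^{-1}$, $C_r$ bounds the reward gradient, and $\sigma$ and $\sigma_\lambda$ bound the range of the reward at the saddle point.

Our main result is that a primal-dual algorithm, PD-GAIL, is minimax optimal in $S,A,H,C_r,\mu,\sigma$ and $\epsilon$, for both kinds of samples at once (Theorems~\ref{thm:pd} and~\ref{thm:low}). It uses a subset of the regularity assumptions of \citet{guan} and returns a single stationary policy. For a regularizer centered at the zero reward we have $\sigma=0$, and their $\tO(\epsilon^{-3})$ becomes $\tO(\epsilon^{-1})$. Two further results remove the concavity assumption (Theorem~\ref{thm:br}) and treat the regularized MDP (Theorem~\ref{thm:reg}).

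The main technical step concerns the horizon. Stochastic primal-dual methods bound the variance of a temporal difference by $H^2$, which leads to $H^4$ in the sample complexity. The law of total variance would save a factor $H$, but it applies to true value functions and visitation distributions, and the iterates are neither. We therefore add the actor's variance to the critic's loss. The loss becomes quadratic, so the critic has logarithmic regret, and the variance only has to be bounded at one comparator. For that comparator, a quadratic transformation of a value function cancels the variance pointwise (Lemma~\ref{lem:round}).

\subsection{Related Work}

{\bf Theory of adversarial imitation:} Rates of order $\epsilon^{-2}$ in the number of interactions are known for online apprenticeship learning \citep{shani22,xu23,li25} and for RL with concave utilities \citep{ganesh,lin}. The closest fast rate is that of \citet{zhou}. They prove $\tO(\epsilon^{-1})$ bounds for a finite-horizon objective with a quadratic reward penalty and a KL policy penalty, and they too use reward curvature to absorb sampling error. Their interaction bound scales as $H^5$ divided by the policy penalty, so it gives nothing when that penalty is zero, and their expert bound involves a covering number of the reward class. On the other hand, they handle exploration and function approximation, which we do not. \citet{schlaginhaufen} prove a fast rate in the number of demonstrations for entropy-regularized inverse RL with linear rewards.

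{\bf Primal-dual methods:} Optimizing over visitation distributions in apprenticeship learning goes back to \citet{syed}. For one known reward, stochastic primal-dual methods need $\tO(SAH^4/\epsilon^2)$ transitions \citep{cheng,jin}, and \citet{kamoutsi} extend the approach to demonstrations. From these works we take the idea of testing the averaged iterate against the value function of the policy it induces. Curved critic losses appear in \citet{peters} and \citet{bas}. Our analysis also uses the online Newton step of \citet{hazan} and the auxiliary sequence of \citet{nemirovski}. We are not aware of an earlier method of this type with the factor $H^3$.

{\bf Minimax rates with a simulator:} For one known reward the optimal rate is $SAH^3/\epsilon^2$ \citep{azar,agarwal}. This does not extend to GAIL by asking for accuracy uniformly over rewards: learning good policies for the whole convex hull of $k$ rewards costs a further factor $\min\{S,\log(ek)\}$ \citep{wang}. Our results show that the min-max problem avoids this factor. For one known reward with strongly convex policy regularization, \citet{jia} obtain $\tO(SAH^5/\epsilon)$, and sharp rates under KL regularization are the subject of \citet{liu}. We claim no novelty for the single-reward case of our regularized results.

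\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

Consider an MDP with finite state and action spaces $\Sc,\Ac$ of sizes $S,A$, transition kernel $\Pk$, initial distribution $\zeta$ and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$ and $\Xc=\Sc\times\Ac$, and let $\Delta(\Xc)$ be the simplex over $\Xc$. We write $\spn(w)=\max w-\min w$, and $\norm{\cdot}$ is the Euclidean norm. Policies are stationary and directly parameterized. The visitation distribution and the value of $\pi$ are
\[
\nu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad V(\pi,r)=H\ip{\nu_\pi}{r}.
\]
The distributions $\nu_\pi$ form a convex polytope. Any $\nu\in\Delta(\Xc)$ factors as $\nu(s,a)=d_\nu(s)\pi(a|s)$, and we call $\pi$ the policy \emph{induced} by $\nu$. We write $d_\pi$ for the state marginal of $\nu_\pi$. The restart kernel $\tilde\Pk(\cdot|x)=\gamma\Pk(\cdot|x)+(1-\gamma)\zeta$ satisfies
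\begin{equation}\label{eq:stat}
\sum_{x\in\Xc}\nu_\pi(x)\tilde\Pk(\cdot|x)=d_\pi .
\end{equation}

\subsection{Generative Adversarial Imitation Learning (GAIL)}

Let $\pi_E$ be the expert policy and $\nu_E=\nu_{\pi_E}$. The rewards $r_\alpha$ and the regularizer $\psi(\alpha)$ are known functions of $\alpha$ in a compact convex set $\Lambda\subset\R^q$. The GAIL problem is
\begin{equation}\label{eq:gail}
\min_\pi\max_{\alpha\in\Lambda}F(\pi,\alpha):=V(\pi_E,r_\alpha)-V(\pi,r_\alpha)-\psi(\alpha).
\end{equation}
We extend the objective to all $\nu\in\Delta(\Xc)$ by $f(\nu,\alpha)=H\ip{\nu_E-\nu}{r_\alpha}-\psi(\alpha)$, so that $F(\pi,\alpha)=f(\nu_\pi,\alpha)$.

We count two kinds of samples. A \emph{transition} is a draw from $\zeta$, or from $\Pk(\cdot|x)$ at a chosen pair $x$. One transition yields a draw from $\tilde\Pk(\cdot|x)$. TRPO-GAIL in \citet{guan} uses the same access, since it starts a rollout at every pair in every iteration. An \emph{expert episode} is a trajectory of $\pi_E$ started from $\zeta$ and stopped with probability $1-\gamma$ after each pair. It is the part of an expert trajectory under $\tilde\Pk$ between two restarts. Its mean length is $H$, and its last pair has law $\nu_E$.

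\subsection{Technical Preliminaries}

Let $g(\pi)=\max_{\alpha\in\Lambda}F(\pi,\alpha)$, let $\ap(\pi)$ be a maximizer, and let $g^*=\min_\pi g(\pi)$.

\begin{definition}
An algorithm with output $\bar\pi$ attains $\epsilon$-global convergence if $\E[g(\bar\pi)]-g^*\le\epsilon$.
\end{definition}

\begin{assumption}\label{as:conc}
The regularizer $\psi$ is continuously differentiable, and $F(\pi,\cdot)$ is $\mu$-strongly concave for every policy $\pi$.
\end{assumption}

\begin{assumption}\label{as:rew}
For each $x\in\Xc$, the gradient $\nabla r_\alpha(x)$ is $L_r$-Lipschitz in $\alpha$ and has norm at most $C_r$, where $C_r>0$.
\end{assumption}

Both follow from the assumptions of \citet{guan}. We do not need their ergodicity assumption or a Lipschitz constant for $\nabla\psi$. Since $F(\pi_E,\cdot)=-\psi$, the regularizer is $\mu$-strongly convex. Define
\[
\alpha_0=\argmin_{\alpha\in\Lambda}\psi(\alpha),\quad G=2HC_r,\quad \Gamma=\frac{H^2C_r^2}{\mu},\quad \Lambda_0=\{\alpha\in\Lambda:\norm{\alpha-\alpha_0}\le G/\mu\}.
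\]

\begin{proposition}\label{prop:geo}
Suppose Assumptions~\ref{as:conc} and~\ref{as:rew} hold. Then \eqref{eq:gail} has a saddle point $(\pi^*,\alpha^*)$, and $\alpha^*$ is unique. Put $\sigma_*=\spn(r_{\alpha^*})$. For every policy $\pi$ and every $\alpha\in\Lambda$:
\begin{enumerate}
\item[(a)] $\ap(\pi)\in\Lambda_0$ and $\psi(\ap(\pi))-\psi(\alpha_0)\le G^2/\mu$;
\item[(b)] $F(\pi^*,\alpha)\le g^*-\frac\mu2\norm{\alpha-\alpha^*}^2$ and $\frac\mu2\norm{\ap(\pi)-\alpha^*}^2\le g(\pi)-g^*$;
\item[(c)] $H\spn(r_\alpha)\le H\sigma_*+G\norm{\alpha-\alpha^*}$ and $g(\pi)-g^*\le H\sigma_*+2\Gamma$;
\item[(d)] if $r_{\alpha_0}$ is constant, then $g(\pi_E)=g^*$ and $\sigma_*=0$.
\end{enumerate}
\end{proposition}

We call the problem \emph{centered} if $r_{\alpha_0}$ is constant. This can be checked without knowing the MDP or the expert. It holds, for example, when $\psi$ is a multiple of $\norm\alpha^2$, $0\in\Lambda$ and $r_0=0$.

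\section{Optimal Global Convergence of GAIL Algorithms}

\subsection{PD-GAIL Algorithm}\label{sec:pd}

PD-GAIL maintains a reward parameter, an actor $\nu_t$ in a closed convex set $\Kc\subseteq\Delta(\Xc)$, and a critic in the box $\Vc=[-\frac18,\frac18]^{\Sc}$. The actor need not be a visitation distribution. Algorithm~\ref{alg:step} gives the policy step, where $\mathbf 1_s$ is a coordinate vector and $\norm{v}_M^2=v^\top Mv$. We initialize $v_1=0$ and $M_0=I$, and let $\nu_1$ be the point of maximum entropy in $\Kc$.

\begin{algorithm}[ht]
\caption{Policy step $t$, with reward $r_t$ and stepsize $\eta$}\label{alg:step}
\begin{algorithmic}[1]
\FOR{$j=(t-1)S+1,\dots,tS$}
\STATE Draw $(s,a)\sim\nu_t$ and $s'\sim\tilde\Pk(\cdot|s,a)$. Set $y_j=\mathbf 1_{s'}-\mathbf 1_s$ and $M_j=M_{j-1}+4y_jy_j^\top$
\STATE $v_{j+1}=\argmin_{v\in\Vc}\big\{(1+4\ip{y_j}{v_j})\ip{y_j}{v}+\frac12\norm{v-v_j}^2_{M_j}\big\}$
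\ENDFOR
\STATE $\bar v_t=\frac1S\sum_{j=(t-1)S+1}^{tS}v_j$
\STATE For each $(s,a)$, draw $s'_{s,a}\sim\tilde\Pk(\cdot|s,a)$ and set $z_t(s,a)=\eta r_t(s,a)+\bar v_t(s'_{s,a})-\bar v_t(s)$
\STATE $\nu_{t+1}=\argmax_{\nu\in\Kc}\{\ip{\nu}{z_t}-\KL(\nu\|\nu_t)\}$
\end{algorithmic}
\end{algorithm}

One step uses $S(A+1)$ transitions. If $\Kc=\Delta(\Xc)$, the induced policies satisfy
\[
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta r_t(s,a)+\bar v_t(s'_{s,a})\big),
\]
which is a TRPO update with a one-sample estimate of the Q-function. After $T$ steps, let $\bar\nu=\frac1T\sum_{t=1}^T\nu_t$, let $\bar\pi$ be the policy induced by $\bar\nu$, and put $\iota=\log(9SAT)$. The next proposition is the core of the analysis.

\begin{proposition}\label{prop:key}
Suppose $\Kc$ contains a strictly positive point and the visitation distribution $\nu^*$ of a fixed policy. Let each $r_t$ be chosen before the draws of step $t$, with $\eta\spn(r_t)\le1$. Let $r^\dagger$ be any reward, possibly depending on the entire run, with $\eta H\spn(r^\dagger)\le1/32$. Then
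\[
\E\Big[\frac1T\sum_{t=1}^T\ip{\nu^*-\nu_t}{r_t}+\ip{\bar\nu-\nu_{\bar\pi}}{r^\dagger}\Big]\le\frac{2\iota}{\eta T}+\eta\,\E\Big[\frac1{2T}\sum_{t=1}^T\spn(r_t)^2+8H\spn(r^\dagger)^2\Big].
\]
\end{proposition}

The only purpose of $\Kc$ is to keep $f(\nu_t,\cdot)$ strongly concave. If $f(\nu,\cdot)$ is known to be $\mu/2$-strongly concave for all $\nu\in\Delta(\Xc)$, we take $\Kc=\Delta(\Xc)$ and $n_0=0$. This covers linear rewards, and also nonlinear rewards with a $(\mu+2HL_r)$-strongly convex regularizer. Otherwise we set
\begin{equation}\label{eq:K}
\tau=\frac{\mu}{4H^2L_r},\quad n_0=\Big\lceil\frac{2(S+\iota)}{\tau^2}\Big\rceil,\quad
\Kc=\Big\{\nu\in\Delta(\Xc):\Big\|d_\nu-\sum_x\nu(x)\check\Pk(\cdot|x)\Big\|_1\le\tau\Big\},
\end{equation}
where $\check\Pk(\cdot|x)$ is the empirical distribution of $n_0$ preliminary draws from $\tilde\Pk(\cdot|x)$. Algorithm~\ref{alg:pd} gives the full method. Each of its updates is a convex program.

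\begin{algorithm}[ht]
\caption{PD-GAIL}\label{alg:pd}
\begin{algorithmic}[1]
\STATE {\bf Input:} number of episodes $m$, inner loop length $K$, stepsize $\eta$. Set $T=mK$ and $\alpha_1=\alpha_0$
\FOR{$i=1,\dots,m$}
\STATE Run policy steps $t=(i-1)K+1,\dots,iK$ with $r_t=r_{\alpha_i}$. Let $\tilde\nu_i$ be the average of these $\nu_t$
\STATE Take the last pair $x_i^E$ of a new expert episode. Set $\hat G_i=H\big(\nabla r_{\alpha_i}(x_i^E)-\sum_x\tilde\nu_i(x)\nabla r_{\alpha_i}(x)\big)$
\STATE $\alpha_{i+1}=\argmax_{\alpha\in\Lambda_0}\big\{\ip{\hat G_i}{\alpha}-\psi(\alpha)-\frac{\mu i}{8}\norm{\alpha-\alpha_i}^2\big\}$
\ENDFOR
\STATE {\bf Output:} the policy $\bar\pi$ induced by $\bar\nu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pd}
Suppose Assumptions~\ref{as:conc} and~\ref{as:rew} hold. Let $\sigma\ge\sigma_*$ and $B=H\sigma+8\Gamma$. Then PD-GAIL with $\eta=(32B+3\sigma\sqrt{HT/\iota})^{-1}$ uses $m$ expert episodes and $S(A+1)T+SAn_0$ transitions, and
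\[
\E[g(\bar\pi)]-g^*\le\frac{60\,\Gamma\log(em)}{m}+24\,\sigma\sqrt{\frac{H^3\iota}{T}}+\frac{129\,HB\iota}{T}.
\]
\end{theorem}

For any $\epsilon\le\max\{H\sigma,\Gamma\}$, Theorem~\ref{thm:pd} gives $\epsilon$-global convergence with
\[
\tO\Big(1+\frac{H^2C_r^2}{\mu\epsilon}\Big)\text{ expert episodes}\quad\text{and}\quad
\tO\Big(SAH^3\Big(\frac{\sigma^2}{\epsilon^2}+\frac{C_r^2}{\mu\epsilon}\Big)\Big)+SAn_0\text{ transitions}.
\]
By Proposition~\ref{prop:geo}(c), this is the whole nontrivial range of $\epsilon$ up to a factor $3$. The term $SAn_0$ is either zero or $\tO(SA+S^2AH^4L_r^2/\mu^2)$. Neither count depends on $q$, and the first does not depend on $S$ or $A$. One may always use $\sigma=\max_\alpha\spn(r_\alpha)$, which gives $\tO(\epsilon^{-2})$ in total. For a centered problem one may use $\sigma=0$, which gives $\tO(\epsilon^{-1})$. As in \citet{guan}, these rates refer to the objective \eqref{eq:gail} with $\mu$ fixed.

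\subsection{BR-GAIL Algorithm}

Proposition~\ref{prop:key} places no structure on the rewards, so concavity can be traded for a maximization oracle. Let $\hat\nu_E$ be the empirical distribution of the last pairs of $m$ expert episodes, and let $\hat f$ be $f$ with $\hat\nu_E$ in place of $\nu_E$. Best-response GAIL (BR-GAIL) runs $T$ policy steps with $\Kc=\Delta(\Xc)$ and $r_t=r_{\alpha_t}$, where $\alpha_t\in\argmax_{\alpha\in\Lambda}\hat f(\nu_t,\alpha)$. It outputs $\bar\pi$.

\begin{theorem}\label{thm:br}
Suppose only that $r_\alpha$ and $\psi$ are continuous and that $\spn(r_\alpha)\le R$ on $\Lambda$, where $R>0$. Then BR-GAIL with $\eta=(32HR+2R\sqrt{HT/\iota})^{-1}$ satisfies
\[
\E[g(\bar\pi)]-g^*\le9R\sqrt{\frac{H^3\iota}{T}}+\frac{64RH^2\iota}{T}+2H\,\E\sup_{\alpha\in\Lambda}|\ip{\hat\nu_E-\nu_E}{r_\alpha}|.
\]
\end{theorem}

For $\epsilon\le HR$, the first two terms are at most $\epsilon$ after $\tO(SAH^3R^2/\epsilon^2)$ transitions. This is already the minimax cost for a single known reward. Hence the size of the reward class affects only the number of demonstrations, even for the class of all rewards in $[0,R]^{\Xc}$.

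\subsection{Replay-GAIL Algorithm}

We now turn to the $\lambda$-regularized MDP, with $\lambda>0$. Let $\omega(p)=\sum_ap(a)\log p(a)+\log A$ and
\[
V_\lambda(\pi,r)=V(\pi,r)-\lambda H\sum_sd_\pi(s)\,\omega(\pi(\cdot|s)).
\]
Define $F_\lambda$, $g_\lambda$ and $g_\lambda^*$ by using $V_\lambda$ for the learner in \eqref{eq:gail}. Using it for the expert as well would only add a constant. Let $\sigma_\lambda$ be the range of the reward at the saddle point of $F_\lambda$.

Replay-GAIL stores $m$ expert episodes, $n$ draws from $\zeta$ and $n$ draws from each $\Pk(\cdot|x)$. Let $\hat F_\lambda$ be the objective formed from the empirical distributions $\hat\nu_E,\hat\zeta,\hat\Pk$. The algorithm returns any pair $(\hat\pi,\hat\alpha)$ such that $\hat\pi$ is the soft-optimal policy of $(\hat\Pk,r_{\hat\alpha})$, as recalled in Appendix~\ref{app:reg}, and
\begin{equation}\label{eq:fix}
\ip{\nabla_\alpha\hat F_\lambda(\hat\pi,\hat\alpha)}{\alpha-\hat\alpha}\le0\qquad\text{for all }\alpha\in\Lambda.
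\end{equation}
Such a pair is a fixed point of the regularized TRPO step and the projected reward step, both computed on the stored data. One exists: by Danskin's theorem, we may take for $\hat\alpha$ any maximizer of $\min_\pi\hat F_\lambda(\pi,\cdot)$.

\begin{theorem}\label{thm:reg}
Suppose Assumptions~\ref{as:conc} and~\ref{as:rew} hold. Then
\[
\E[g_\lambda(\hat\pi)]-g_\lambda^*\le\frac{H^2C_r^2}{2\mu m}+\frac{2H^3}{n}\Big(\frac{\sigma_\lambda^2}{\lambda}+\frac{C_r^2}{\mu}\Big)+C_0\big(m^{-3/2}+n^{-3/2}\big),
\]
where $C_0$ is polynomial in $S,A,H,\sigma_\lambda,C_r,L_r,1/\mu,1/\lambda$ and the diameter of $\Lambda$.
\end{theorem}

This gives the last row of Table~\ref{tab}, up to additive terms of order $\epsilon^{-2/3}$. Theorem~\ref{thm:reg} is a statement about samples only. Finding the fixed point takes no further samples, and we do not bound its computational cost.

\subsection{Lower Bounds}

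\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Fix $S\ge4$, $A\ge3$, $\gamma\ge1/2$, $\mu,C_r,\epsilon>0$ and $\sigma\ge0$. Suppose an algorithm uses at most $m$ expert episodes and $N$ adaptively chosen transitions. Suppose it attains $\epsilon$-global convergence on every instance that satisfies Assumptions~\ref{as:conc} and~\ref{as:rew} with $q=1$, $L_r=0$ and $\sigma_*\le\sigma$.
\begin{enumerate}
\item[(a)] If $\epsilon\le c\Gamma$, then $m\ge cH^2C_r^2/(\mu\epsilon)$.
\item[(b)] If $\epsilon\le cH\sigma$, then $N\ge cSAH^3\big(\sigma^2/\epsilon^2+C_r^2/(\mu\epsilon)\big)$, however large $m$ is.
\item[(c)] If $\epsilon\le c\Gamma$ and $m\le(S-1)/2$, then $N\ge cSAH^3C_r^2/(\mu\epsilon)$, even for $\sigma=0$.
\item[(d)] If the guarantee holds instead for $g_\lambda$ whenever $\sigma_\lambda\le\sigma$, and if $A=3$ and $\epsilon\le c\min\{\lambda,H^2\sigma^2/\lambda\}$, then $N\ge cSH^3\sigma^2/(\lambda\epsilon)$.
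\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:pd} up to logarithmic factors and the term $SAn_0$. Some restriction on $m$ is needed in (c), because in a centered problem the expert is optimal and can be cloned from enough demonstrations. Part (d) shows that the term $\sigma_\lambda^2/\lambda$ in Theorem~\ref{thm:reg} is sharp, except possibly for its dependence on $A$.

\section{Conclusion}

We have found the minimax sample complexity of strongly concave GAIL with a simulator, for small $\epsilon$ and up to logarithmic factors. The range of the optimal reward decides whether the worst-case rate is $\epsilon^{-2}$ or $\epsilon^{-1}$, and the dimension of the reward class plays no role. Our guarantees hold in expectation and for directly parameterized policies. They do not cover the general policy classes in the natural policy gradient result of \citet{guan}, or learning without a simulator.

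\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2020)]{agarwal} A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Auer et al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Azar et al.(2013)]{azar} M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bas-Serrano et al.(2021)]{bas} J. Bas-Serrano, S. Curi, A. Krause and G. Neu. Logistic Q-learning. \emph{AISTATS}, 2021.
\bibitem[Cheng et al.(2020)]{cheng} C.-A. Cheng, R. Tachet des Combes, B. Boots and G. Gordon. A reduction from reinforcement learning to no-regret online learning. \emph{AISTATS}, 2020.
\bibitem[Ganesh and Aggarwal(2026)]{ganesh} S. Ganesh and V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
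\bibitem[Geist et al.(2019)]{geist} M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Guan et al.(2020)]{guan} Z. Guan, T. Xu and Y. Liang. When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506, 2020.
\bibitem[Hazan et al.(2007)]{hazan} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Ho and Ermon(2016)]{ho} J. Ho and S. Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem[Jia and Lan(2026)]{jia} Z. Jia and G. Lan. Value mirror descent for reinforcement learning. arXiv:2604.06039, 2026.
\bibitem[Jin and Sidford(2020)]{jin} Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.
\bibitem[Kamoutsi et al.(2021)]{kamoutsi} A. Kamoutsi, G. Banjac and J. Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. \emph{ICML}, 2021.
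\bibitem[Li et al.(2025)]{li25} S. Li et al. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
\bibitem[Lin et al.(2026)]{lin} M. Q. Lin, A. Magd and S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem[Liu(2026)]{liu} A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
\bibitem[Nemirovski et al.(2009)]{nemirovski} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Peters et al.(2010)]{peters} J. Peters, K. M\"ulling and Y. Alt\"un. Relative entropy policy search. \emph{AAAI}, 2010.
\bibitem[Rajaraman et al.(2020)]{rajaraman} N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
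\bibitem[Schlaginhaufen and Kamgarpour(2026)]{schlaginhaufen} A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem[Shani et al.(2022)]{shani22} L. Shani, T. Zahavy and S. Mannor. Online apprenticeship learning. \emph{AAAI}, 2022.
\bibitem[Syed et al.(2008)]{syed} U. Syed, M. Bowling and R. Schapire. Apprenticeship learning using linear programming. \emph{ICML}, 2008.
\bibitem[Wang(2026)]{wang} Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
\bibitem[Xu et al.(2023)]{xu23} T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. \emph{UAI}, 2023.
\bibitem[Zhou et al.(2026)]{zhou} H. Zhou, S. Li, A. Braverman and W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
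\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Proposition~\ref{prop:geo}}

On the polytope of visitation distributions, $f$ is affine in $\nu$ and strongly concave in $\alpha$. The minimax theorem gives a saddle point, and $\alpha^*$ is the unique maximizer of the strongly concave function $\min_\pi F(\pi,\cdot)$. Write $\nu^*=\nu_{\pi^*}$.

(a) Let $\alpha=\ap(\pi)$. The gradient of $H\ip{\nu_E-\nu_\pi}{r_\alpha}$ has norm at most $G$. Hence first-order optimality gives
\[
\ip{\nabla\psi(\alpha)}{\alpha-\alpha_0}\le G\norm{\alpha-\alpha_0}.
\]
The left side is at least $\mu\norm{\alpha-\alpha_0}^2$, by strong convexity and the optimality of $\alpha_0$. By convexity it is also at least $\psi(\alpha)-\psi(\alpha_0)$. Both claims follow.

(b) The first inequality holds because $\alpha^*$ maximizes the strongly concave function $F(\pi^*,\cdot)$. Likewise $g(\pi)\ge F(\pi,\alpha^*)+\frac\mu2\norm{\ap(\pi)-\alpha^*}^2$, and $F(\pi,\alpha^*)\ge g^*$.

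(c) The first inequality follows from $\norm{r_\alpha-r_{\alpha^*}}_\infty\le C_r\norm{\alpha-\alpha^*}$. With $\rho=\norm{\alpha-\alpha^*}$, it gives
\[
F(\pi,\alpha)=F(\pi^*,\alpha)+H\ip{\nu^*-\nu_\pi}{r_\alpha}\le g^*-\tfrac\mu2\rho^2+H\sigma_*+G\rho\le g^*+H\sigma_*+2\Gamma.
\]

(d) Every $\pi$ satisfies $g(\pi)\ge F(\pi,\alpha_0)=-\psi(\alpha_0)=g(\pi_E)$. So $\pi_E$ is optimal, and (b) gives $\alpha^*=\ap(\pi_E)=\alpha_0$. \qed

\section{Proof of Proposition~\ref{prop:key}}

For $c\ge0$, define
\[
L_c(\nu,v)=\E_{(s,a)\sim\nu,\ s'\sim\tilde\Pk(\cdot|s,a)}\big[u+cu^2\big],\qquad u=v(s')-v(s).
\]
This function is linear in $\nu$ and convex in $v$, and $|u|\le1/4$ for $v\in\Vc$. We will use that every bounded random variable $Y\le1$ satisfies
\begin{equation}\label{eq:mgf}
\log\E e^Y\le\E Y+\E Y^2,
\end{equation}
because $e^y\le1+y+y^2$ for $y\le1$.

\subsection{Supporting Lemmas}

The first lemma bounds the actor's regret by the critic's loss.

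\begin{lemma}\label{lem:actor}
Under the conditions of Proposition~\ref{prop:key},
\[
\eta\,\E\sum_{t=1}^T\ip{\nu^*-\nu_t}{r_t}\le\log(SA)+\E\sum_{t=1}^TL_2(\nu_t,\bar v_t)+\frac{\eta^2}{2}\E\sum_{t=1}^T\spn(r_t)^2.
\]
\end{lemma}

\begin{proof}
The point $\nu_1$ is the KL projection of the uniform distribution onto $\Kc$, and $\nu_{t+1}$ is the KL projection of $\nu_te^{z_t}/\ip{\nu_t}{e^{z_t}}$. All of them are strictly positive, since $\Kc$ contains a strictly positive point. The Pythagorean inequality gives $\KL(\nu^*\|\nu_1)\le\log(SA)$ and
\[
\KL(\nu^*\|\nu_{t+1})\le\KL(\nu^*\|\nu_t)-\ip{\nu^*}{z_t}+\log\ip{\nu_t}{e^{z_t}}.
\]
Write $z_t=\eta r_t+u_t$, and let $c_t$ be the midpoint of the range of $\eta r_t$. Then $|z_t-c_t|\le3/4$, and \eqref{eq:mgf} gives
\[
\log\ip{\nu_t}{e^{z_t}}\le\ip{\nu_t}{z_t}+\ip{\nu_t}{(z_t-c_t)^2}\le\eta\ip{\nu_t}{r_t}+\ip{\nu_t}{u_t+2u_t^2}+\tfrac12\eta^2\spn(r_t)^2.
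\]
Condition on everything before the draws $s'_{s,a}$ of step $t$. Then $\ip{\nu_t}{u_t+2u_t^2}$ has mean $L_2(\nu_t,\bar v_t)$, and $\ip{\nu^*}{u_t}$ has mean zero by \eqref{eq:stat}. Take expectations and sum over $t$.
\end{proof}

The second lemma compares the critic with a vector chosen after the run.

\begin{lemma}\label{lem:critic}
For any random $v^\dagger\in\Vc$, possibly depending on the entire run,
\[
\E\sum_{t=1}^TL_2(\nu_t,\bar v_t)\le T\,\E L_5(\bar\nu,v^\dagger)+\tfrac32\log(9T).
\]
\end{lemma}

\begin{proof}
Let $\ell_j(v)=\ip{y_j}{v}+2\ip{y_j}{v}^2$ and $t(j)=\lceil j/S\rceil$. Both $v_j$ and $\nu_{t(j)}$ are determined before $y_j$ is drawn. Together with convexity in $v$, this gives
\begin{equation}\label{eq:c1}
S\,\E\sum_tL_2(\nu_t,\bar v_t)\le\E\sum_{j=1}^{ST}L_2(\nu_{t(j)},v_j)=\E\sum_{j=1}^{ST}\ell_j(v_j).
\end{equation}

{\bf Bounding the regret:} We follow the analysis of the online Newton step \citep{hazan}. Put $p_j=\nabla\ell_j(v_j)=(1+4\ip{y_j}{v_j})y_j$. For every $v\in\Vc$,
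\begin{align*}
\ell_j(v_j)-\ell_j(v)&=\ip{p_j}{v_j-v}-2\ip{y_j}{v_j-v}^2\\
&\overset{(i)}\le\tfrac12\norm{v-v_j}_{M_j}^2-\tfrac12\norm{v-v_{j+1}}_{M_j}^2+\tfrac12\norm{p_j}^2_{M_j^{-1}}-2\ip{y_j}{v_j-v}^2\\
&\overset{(ii)}\le\tfrac12\norm{v-v_j}_{M_{j-1}}^2-\tfrac12\norm{v-v_{j+1}}_{M_j}^2+\tfrac12\log\frac{\det M_j}{\det M_{j-1}}.
\end{align*}
Here $(i)$ uses the optimality of $v_{j+1}$ and Young's inequality. Step $(ii)$ uses $|1+4\ip{y_j}{v_j}|\le2$ and $4y_j^\top M_j^{-1}y_j=1-\det M_{j-1}/\det M_j$. The trace of $M_{ST}$ is at most $S(1+8T)$, so $\det M_{ST}\le(9T)^S$. Hence, on every sample path,
\begin{equation}\label{eq:c2}
\sum_j\ell_j(v_j)\le\sum_j\ell_j(v^\dagger)+\frac S{128}+\frac S2\log(9T).
\end{equation}

{\bf Bounding the comparator's loss:} Let
\[
Z(v)=\sum_j\big(\ell_j(v)-L_5(\nu_{t(j)},v)\big)=\sum_j\ell_j(v)-ST\,L_5(\bar\nu,v).
\]
Fix $v\in\Vc$. Since $|\ell_j(v)|\le\frac32|\ip{y_j}{v}|\le1$, inequality \eqref{eq:mgf} shows that the mean of $e^{\ell_j(v)}$ given the past is at most $\exp L_5(\nu_{t(j)},v)$. Therefore $\E e^{Z(v)}\le1$.

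Let $\mathcal N\subset\Vc$ be the grid with $T+1$ equally spaced values in each coordinate. Jensen's inequality gives $\E\max_{\mathcal N}Z\le\log\sum_{v\in\mathcal N}\E e^{Z(v)}\le S\log(T+1)$. Rounding $v$ to $\mathcal N$ changes each difference $v(s')-v(s)$ by at most $1/(4T)$. On $[-\frac14,\frac14]$, the functions $u+2u^2$ and $u+5u^2$ have Lipschitz constants $2$ and $7/2$. So rounding changes $Z$ by at most $11S/8$, and
\begin{equation}\label{eq:c3}
\E Z(v^\dagger)\le S\log(T+1)+11S/8.
\end{equation}
Combine \eqref{eq:c1}--\eqref{eq:c3}, divide by $S$, and use $\frac1{128}+\frac{11}8+\log(T+1)\le\log(9T)$.
\end{proof}

The third lemma constructs the comparator. It takes the place of the law of total variance \citep{azar}, and it holds for distributions that violate \eqref{eq:stat}.

\begin{lemma}\label{lem:round}
Let $\nu\in\Delta(\Xc)$ induce the policy $\pi$, and let $w\in\R^{\Xc}$ satisfy $H\spn(w)\le1/32$. Then there is $v\in\Vc$ with
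\[
L_5(\nu,v)\le\ip{\nu_\pi-\nu}{w}+8H\spn(w)^2.
\]
\end{lemma}

\begin{proof}
Let $h$ be the discounted state value function of $\pi$ for the reward $w$, shifted by a constant so that $\norm h_\infty\le H\spn(w)/2\le1/64$. Set
\[
v=h-8h^2\in\Vc.
\]
Draw $(s,a)\sim\nu$ and $s'\sim\tilde\Pk(\cdot|s,a)$, and put $D=h(s')-h(s)$. Given $s$, the action has law $\pi(\cdot|s)$. So the Bellman equation and the definition of $\tilde\Pk$ give
\[
\E[D\,|\,s]=\ip{\nu_\pi}{w}-\sum_a\pi(a|s)w(s,a).
\]
In particular, $\E D=\ip{\nu_\pi-\nu}{w}$ and $|\E[D|s]|\le\spn(w)$. Next,
\[
u=v(s')-v(s)=D\big(1-8h(s)-8h(s')\big)=D-16h(s)D-8D^2.
\]
The first form gives $|u|\le\frac54|D|$, so $5u^2\le8D^2$. The second form then gives $u+5u^2\le D-16h(s)D$. Taking expectations,
\[
L_5(\nu,v)\le\E D-16\,\E\big[h(s)\,\E[D|s]\big]\le\ip{\nu_\pi-\nu}{w}+8H\spn(w)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

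Let $v^\dagger$ be the vector that Lemma~\ref{lem:round} constructs for $\nu=\bar\nu$ and $w=\eta r^\dagger$. Lemmas~\ref{lem:actor}--\ref{lem:round} and the bound $\log(SA)+\frac32\log(9T)\le2\iota$ give
\[
\eta\,\E\sum_t\ip{\nu^*-\nu_t}{r_t}\le2\iota+T\,\E\big[\eta\ip{\nu_{\bar\pi}-\bar\nu}{r^\dagger}+8\eta^2H\spn(r^\dagger)^2\big]+\frac{\eta^2}2\E\sum_t\spn(r_t)^2.
\]
Divide by $\eta T$ and rearrange. \qed

\section{Proof of Theorems~\ref{thm:pd} and~\ref{thm:br}: Global Convergence of PD-GAIL and BR-GAIL}

\subsection{Supporting Lemmas}

Let $\hat p$ be the empirical distribution of $n$ draws from a distribution $p$ on $k$ points. Hoeffding's inequality and a union bound over subsets give
\begin{equation}\label{eq:l1}
\mathbb P(\norm{\hat p-p}_1>t)\le2^ke^{-nt^2/2}.
\end{equation}

\begin{lemma}\label{lem:K}
The set $\Kc$ of Section~\ref{sec:pd} contains a strictly positive point. With probability at least $1-1/T$, it contains every visitation distribution and $f(\nu,\cdot)$ is $\mu/2$-strongly concave for every $\nu\in\Kc$.
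\end{lemma}

\begin{proof}
Only the case \eqref{eq:K} needs a proof. To get a positive point, take a stationary state-action distribution of $\check\Pk$ under any policy and mix in a small amount of the uniform distribution.

By \eqref{eq:l1}, we have $\max_x\norm{\check\Pk(\cdot|x)-\tilde\Pk(\cdot|x)}_1\le\tau$ with probability at least $1-1/T$. On this event, \eqref{eq:stat} shows that every visitation distribution lies in $\Kc$. Now let $\nu\in\Kc$ induce $\pi$, and let $\tilde\Pk_\pi$ be the restart kernel on states under $\pi$. Then $\norm{d_\nu-d_\nu\tilde\Pk_\pi}_1\le2\tau$. The kernel $\tilde\Pk_\pi$ fixes $d_\pi$ and contracts $\ell_1$ distances between distributions by the factor $\gamma$. Hence $\norm{\nu-\nu_\pi}_1=\norm{d_\nu-d_\pi}_1\le2H\tau$. It follows that $f(\nu,\alpha)-F(\pi,\alpha)=H\ip{\nu_\pi-\nu}{r_\alpha}$ has a gradient with Lipschitz constant at most $2H^2\tau L_r=\mu/2$. Assumption~\ref{as:conc} completes the proof.
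\end{proof}

\begin{lemma}\label{lem:reward}
Fix a set $\Kc$ with the properties in Lemma~\ref{lem:K}, and let $\alpha^\dagger=\ap(\bar\pi)$. Then PD-GAIL satisfies
\[
\E\sum_{i=1}^m\big(f(\tilde\nu_i,\alpha^\dagger)-f(\tilde\nu_i,\alpha_i)\big)\le30\,\Gamma\log(em).
\]
\end{lemma}

\begin{proof}
Let $\xi_i=H\big(\sum_x\nu_E(x)\nabla r_{\alpha_i}(x)-\nabla r_{\alpha_i}(x_i^E)\big)$. It has mean zero given everything before episode $i$, and $\norm{\xi_i},\norm{\hat G_i}\le G$. Define
\[
\rho_i=\norm{\alpha^\dagger-\alpha_i},\qquad p_i=\ip{\nabla\psi(\alpha_i)}{\alpha^\dagger-\alpha_i},\qquad\phi_i(\alpha)=\ip{\xi_i}{\alpha-\alpha_i}-\tfrac\mu8\norm{\alpha-\alpha_i}^2.
\]
We have $\tilde\nu_i\in\Kc$ and $\nabla_\alpha f(\tilde\nu_i,\alpha_i)=\hat G_i+\xi_i-\nabla\psi(\alpha_i)$. So strong concavity bounds the sum in the lemma by $T_1+T_2$, where
\[
T_1=\sum_i\big(\ip{\hat G_i}{\alpha^\dagger-\alpha_i}-p_i-\tfrac\mu8\rho_i^2\big),\qquad T_2=\sum_i\phi_i(\alpha^\dagger).
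\]

{\bf Bounding $T_1$:} By Proposition~\ref{prop:geo}(a), $\alpha^\dagger\in\Lambda_0$. The optimality of $\alpha_{i+1}$ therefore gives
\[
\ip{\hat G_i}{\alpha^\dagger-\alpha_{i+1}}-p_{i+1}\le\tfrac{\mu i}8\big(\rho_i^2-\rho_{i+1}^2-\norm{\alpha_{i+1}-\alpha_i}^2\big).
\]
Add $\ip{\hat G_i}{\alpha_{i+1}-\alpha_i}\le\frac{\mu i}8\norm{\alpha_{i+1}-\alpha_i}^2+\frac{2G^2}{\mu i}$ and sum over $i$. Since $\sum_ii(\rho_i^2-\rho_{i+1}^2)\le\sum_i\rho_i^2$, we obtain
\[
T_1\le\frac{2G^2}\mu\log(em)+p_{m+1}-p_1\le\frac{3G^2}{\mu}\log(em).
\]
The last step uses $p_1\ge0$, which holds because $\alpha_1$ minimizes $\psi$. It also uses $p_{m+1}\le\psi(\alpha^\dagger)-\psi(\alpha_{m+1})\le G^2/\mu$, from Proposition~\ref{prop:geo}(a).

{\bf Bounding $T_2$:} Since $\alpha^\dagger$ depends on the noise, we use an auxiliary sequence. Theorem~1 of \citet{hazan} states that projected online gradient ascent with stepsizes $1/(\kappa i)$, run on $m$ functions that are $\kappa$-strongly concave with gradients bounded by $L$, has regret at most $\frac{L^2}{2\kappa}\log(em)$. The functions $\phi_i$ satisfy this on $\Lambda_0$ with $\kappa=\mu/4$ and $L=3G/2$. The resulting iterates $\alpha_i'$, started at $\alpha_0$, thus obey
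\[
T_2\le\sum_i\phi_i(\alpha_i')+\frac{9G^2}{2\mu}\log(em)
\]
on every sample path. Both $\alpha_i$ and $\alpha_i'$ are determined before episode $i$, so $\E\phi_i(\alpha_i')\le0$. Adding the two bounds and using $G^2/\mu=4\Gamma$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pd}}

Condition on preliminary draws for which the event of Lemma~\ref{lem:K} holds. Let $\nu^*=\nu_{\pi^*}$, $\alpha^\dagger=\ap(\bar\pi)$ and $r^\dagger=r_{\alpha^\dagger}$, and put
\[
\mathcal G=\E[g(\bar\pi)]-g^*,\qquad\mathcal R=\frac1m\sum_i\E\norm{\alpha_i-\alpha^*}^2.
\]
Because $f$ is affine in $\nu$, we have the identity
\begin{align}
g(\bar\pi)&=\frac1m\sum_i\big(f(\tilde\nu_i,\alpha^\dagger)-f(\tilde\nu_i,\alpha_i)\big)+\frac1m\sum_if(\nu^*,\alpha_i)\nonumber\\
&\quad+H\Big(\frac1T\sum_t\ip{\nu^*-\nu_t}{r_t}+\ip{\bar\nu-\nu_{\bar\pi}}{r^\dagger}\Big).\label{eq:dec}
\end{align}
The set $\Lambda_0$ contains $\alpha^*$, $\alpha^\dagger$ and every $\alpha_i$, and its diameter is at most $2G/\mu$. By Proposition~\ref{prop:geo}(c), $\eta H\spn(r_\alpha)\le\eta B\le1/32$ on $\Lambda_0$, so Proposition~\ref{prop:key} applies. We bound the three terms of \eqref{eq:dec} by Lemma~\ref{lem:reward}, Proposition~\ref{prop:geo}(b) and Proposition~\ref{prop:key}:
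\begin{align*}
\mathcal G&\le\frac{30\Gamma\log(em)}m-\frac\mu2\mathcal R+\frac{2H\iota}{\eta T}+\eta\,\E\Big[\frac H{2T}\sum_t\spn(r_t)^2+8H^2\spn(r^\dagger)^2\Big]\\
&\overset{(i)}\le\frac{30\Gamma\log(em)}m-\frac\mu2\mathcal R+\frac{2H\iota}{\eta T}+17\eta H^2\sigma^2+4\eta\Gamma\mu\mathcal R+128\eta\Gamma\mathcal G\\
&\overset{(ii)}\le\frac{30\Gamma\log(em)}m+\frac{2H\iota}{\eta T}+17\eta H^2\sigma^2+\frac{\mathcal G}2.
\end{align*}
Step $(i)$ uses $H\ge1$ and two consequences of Proposition~\ref{prop:geo}, namely $H^2\spn(r_\alpha)^2\le2H^2\sigma^2+8\Gamma\mu\norm{\alpha-\alpha^*}^2$ and $\mu\,\E\norm{\alpha^\dagger-\alpha^*}^2\le2\mathcal G$. Step $(ii)$ uses $\eta\Gamma\le1/256$. Solving for $\mathcal G$ and substituting $\eta$ gives
\[
\mathcal G\le\frac{60\Gamma\log(em)}m+\frac{128HB\iota}T+\Big(12+\frac{34}3\Big)\sigma\sqrt{\frac{H^3\iota}T}.
\]
The event of Lemma~\ref{lem:K} fails with probability at most $1/T$. By Proposition~\ref{prop:geo}(c), this adds at most $B/T$. \qed

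\subsection{Proof of Theorem~\ref{thm:br}}

Condition on $\hat\nu_E$, and let $\hat g(\pi)=\max_\alpha\hat f(\nu_\pi,\alpha)$. Let $\pi^*$ minimize $g$, and let $\alpha^\dagger$ maximize $\hat f(\nu_{\bar\pi},\cdot)$. Identity \eqref{eq:dec} holds for $\hat f$ and $\hat g$, with $T$ blocks of length one. Its first term is nonpositive by the choice of $\alpha_t$, and its second is at most $\hat g(\pi^*)$. Since $\eta HR\le1/32$, Proposition~\ref{prop:key} gives
\[
\E[\hat g(\bar\pi)]-\hat g(\pi^*)\le\frac{2H\iota}{\eta T}+\frac{17}2\eta H^2R^2\le\frac{64RH^2\iota}T+9R\sqrt{\frac{H^3\iota}T}.
\]
Finally, $|g(\pi)-\hat g(\pi)|\le H\sup_\alpha|\ip{\hat\nu_E-\nu_E}{r_\alpha}|$ for every $\pi$. \qed

\section{Proof of Theorem~\ref{thm:reg}: Global Convergence of Replay-GAIL}\label{app:reg}

We recall some facts about regularized MDPs \citep{geist}. For a kernel $\Pk$ and a reward $r$, the soft Bellman equations are
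\[
Q=r+\gamma\Pk U,\qquad U(s)=\lambda\log\Big(\frac1A\sum_ae^{Q(s,a)/\lambda}\Big).
\]
They define a monotone $\gamma$-contraction in the sup norm. The solution is unique, is $H$-Lipschitz in $r$ in that norm, and satisfies $H\min r\le U\le H\max r$. The \emph{soft-optimal policy} is $\pi_r(a|s)=\frac1Ae^{(Q(s,a)-U(s))/\lambda}$. Substituting $r=\lambda\log(A\pi_r)+U-\gamma\Pk U$ into $V_\lambda$ and using \eqref{eq:stat} gives, for every $\pi$,
\begin{equation}\label{eq:soft}
V_\lambda(\pi_r,r)-V_\lambda(\pi,r)=\lambda\mathcal D(\pi\|\pi_r),\qquad\mathcal D(\pi\|\pi'):=H\sum_sd_\pi(s)\KL\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big).
\end{equation}
The entropy penalty is convex in $\nu_\pi$, so $F_\lambda$ has a saddle point. In this appendix we denote it by $(\pi^*,\alpha^*)$. By \eqref{eq:soft}, we may take $\pi^*$ to be the soft-optimal policy of $(\Pk,r_{\alpha^*})$. Let $Q^*,U^*$ be its soft values and let $\nu^*=\nu_{\pi^*}$.

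\subsection{Supporting Lemmas}

The following facts are standard, and we include their short proofs. We write $\Pk_\pi$ for the kernel on states under $\pi$. For a random vector, $\Var$ is the trace of the covariance.

\begin{lemma}\label{lem:std}
Let $\pi,\pi'$ be strictly positive policies, and let $W:\Sc\to\R^k$. Then
\begin{enumerate}
\item[(a)] $\sum_x\big(\sqrt{\nu_\pi(x)}-\sqrt{\nu_{\pi'}(x)}\big)^2\le\KL(\nu_\pi\|\nu_{\pi'})\le\mathcal D(\pi\|\pi')$;
\item[(b)] $\gamma^2\sum_x\nu_\pi(x)\Var_{\Pk(\cdot|x)}(W)\le\sum_sd_\pi(s)\big(\norm{W(s)}^2-\norm{\gamma\Pk_\pi W(s)}^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is the usual bound on the Hellinger distance. The two distributions have the same support, so their divergence is finite. By \eqref{eq:stat}, convexity and data processing, $\KL(d_\pi\|d_{\pi'})\le\gamma\KL(\nu_\pi\|\nu_{\pi'})$. The chain rule gives $\KL(\nu_\pi\|\nu_{\pi'})=\KL(d_\pi\|d_{\pi'})+\mathcal D(\pi\|\pi')/H$, and the claim follows.

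(b) By \eqref{eq:stat}, $\gamma^2\sum_x\nu_\pi(x)\Pk(\cdot|x)\le d_\pi$, which bounds the second moments. By Jensen's inequality, $\sum_a\pi(a|s)\norm{\Pk W(s,a)}^2\ge\norm{\Pk_\pi W(s)}^2$, which bounds the squared means.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

Let
\[
\delta=\max_x\norm{\hat\Pk(\cdot|x)-\Pk(\cdot|x)}_1+\norm{\hat\zeta-\zeta}_1+\norm{\hat\nu_E-\nu_E}_1.
\]
We write $X\lesssim Y$ if $X\le CY$ for a deterministic $C$ that is polynomial in the quantities listed in the theorem. Integrating \eqref{eq:l1} gives $\E\delta^3\lesssim m^{-3/2}+n^{-3/2}$.

{\bf A basic inequality:} Let $\hat Q,\hat U$ be the soft values of $(\hat\Pk,r_{\hat\alpha})$, and define
\[
\xi=\gamma(\hat\Pk-\Pk)\hat U,\qquad b=\nabla_\alpha F_\lambda(\hat\pi,\hat\alpha)-\nabla_\alpha\hat F_\lambda(\hat\pi,\hat\alpha),\qquad\mathsf h=\norm{\sqrt{\nu_{\hat\pi}}-\sqrt{\nu^*}}.
\]
Strong concavity of $F_\lambda(\hat\pi,\cdot)$ and \eqref{eq:fix} give $g_\lambda(\hat\pi)\le F_\lambda(\hat\pi,\hat\alpha)+\norm b^2/(2\mu)$. The pair $(\hat Q,\hat U)$ also solves the soft Bellman equations of $(\Pk,r_{\hat\alpha}+\xi)$. Applying \eqref{eq:soft} to this reward gives
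\[
F_\lambda(\hat\pi,\hat\alpha)=F_\lambda(\pi^*,\hat\alpha)+H\ip{\nu_{\hat\pi}-\nu^*}{\xi}-\lambda\mathcal D(\pi^*\|\hat\pi).
\]
Now use $F_\lambda(\pi^*,\hat\alpha)\le g_\lambda^*-\frac\mu2\norm{\hat\alpha-\alpha^*}^2$ and Lemma~\ref{lem:std}(a) to get
\begin{equation}\label{eq:basic}
g_\lambda(\hat\pi)-g^*_\lambda+\frac\mu2\norm{\hat\alpha-\alpha^*}^2+\lambda\mathsf h^2\le\frac{\norm b^2}{2\mu}+H\ip{\nu_{\hat\pi}-\nu^*}{\xi}.
\end{equation}

{\bf Linearizing the errors:} Let $\Psi:\Sc\to\R^q$ be the unregularized value function of $\hat\pi$ under $\Pk$ for the vector reward $\nabla r_{\hat\alpha}$. Define $\Psi^*$ in the same way from $(\pi^*,\alpha^*)$. Let $\hat\nu$ be the visitation distribution of $\hat\pi$ under $(\hat\Pk,\hat\zeta)$. The Bellman equation for $\Psi$ and the empirical version of \eqref{eq:stat} give
\[
b=H\ip{\nu_E-\hat\nu_E}{\nabla r_{\hat\alpha}}+\ip{\hat\zeta-\zeta}{\Psi}+\gamma H\ip{\hat\nu}{(\hat\Pk-\Pk)\Psi}.
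\]
Let $b_*$ be the same expression with $(\alpha^*,\Psi^*,\nu^*)$ in place of $(\hat\alpha,\Psi,\hat\nu)$, and let $\xi_*=\gamma(\hat\Pk-\Pk)U^*$. The functions $\Psi,\Psi^*$ are bounded by $HC_r$, and $\hat U,U^*$ have range at most $H(\sigma_\lambda+2C_r\operatorname{diam}\Lambda)$. Hence $\norm b,\norm{b_*},\norm\xi_\infty,\norm{\xi_*}_\infty\lesssim\delta$.

Since $\norm{\nu_{\hat\pi}-\nu^*}_1\le2\mathsf h$, the last term of \eqref{eq:basic} is at most $\lambda\mathsf h^2/2+2H^2\norm\xi_\infty^2/\lambda$. So \eqref{eq:basic} gives $\norm{\hat\alpha-\alpha^*}\lesssim\delta$ and $\mathsf h\lesssim\delta$. It follows that
\[
\norm{\hat U-U^*}_\infty\le\norm{\hat Q-Q^*}_\infty\le H\norm{r_{\hat\alpha}+\xi-r_{\alpha^*}}_\infty\lesssim\delta,
\]
and that $\norm{\hat\pi(\cdot|s)-\pi^*(\cdot|s)}_1\le2\norm{\hat Q-Q^*}_\infty/\lambda\lesssim\delta$ for every $s$. Subtracting the Bellman equations of $\Psi$ and $\Psi^*$, and the flow equations \eqref{eq:stat} of $\hat\nu$ and $\nu^*$, now gives $\max_s\norm{\Psi(s)-\Psi^*(s)}\lesssim\delta$ and $\norm{\hat\nu-\nu^*}_1\lesssim\delta$. Therefore
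\begin{equation}\label{eq:lin}
\norm{b-b_*}\lesssim\delta^2,\qquad\norm{\xi-\xi_*}_\infty\lesssim\delta^2.
\end{equation}
Write $\nu_{\hat\pi}-\nu^*=(\sqrt{\nu_{\hat\pi}}-\sqrt{\nu^*})^2+2\sqrt{\nu^*}(\sqrt{\nu_{\hat\pi}}-\sqrt{\nu^*})$. The Cauchy--Schwarz and Young inequalities give
\[
H\ip{\nu_{\hat\pi}-\nu^*}{\xi}\le H\mathsf h^2\norm\xi_\infty+\lambda\mathsf h^2+\frac{H^2}\lambda\ip{\nu^*}{\xi^2}.
\]
Substituting this and \eqref{eq:lin} into \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:fin}
g_\lambda(\hat\pi)-g_\lambda^*-\frac{\norm{b_*}^2}{2\mu}-\frac{H^2}{\lambda}\ip{\nu^*}{\xi_*^2}\lesssim\delta^3.
\end{equation}

{\bf Computing the variances:} Apply Lemma~\ref{lem:std}(b) with $\pi=\pi^*$. For $W=\Psi^*$, its right side is at most $2HC_r^2$, because $\norm{W(s)}\le HC_r$ and $\norm{W(s)-\gamma\Pk_{\pi^*}W(s)}\le C_r$. For $W=U^*-H\min r_{\alpha^*}$, it is at most $2H\sigma_\lambda^2$, because $0\le W\le H\sigma_\lambda$ and, as $\omega\ge0$, $W-\gamma\Pk_{\pi^*}W\le\sigma_\lambda$. The empirical distributions are independent and unbiased, and $\nu^*(x)^2\le\nu^*(x)$. Hence
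\[
\E\ip{\nu^*}{\xi_*^2}\le\frac{2H\sigma_\lambda^2}n,\qquad\E\norm{b_*}^2\le\frac{H^2C_r^2}m+\frac{H^2C_r^2}n+\frac{2H^3C_r^2}n.
\]
Taking expectations in \eqref{eq:fin} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:low}: Lower Bounds}

The hard instances use the self-loop states of \citet{azar}, and the testing argument follows \citet{auer}. In all of them $\psi(\alpha)=\mu\alpha^2/2$ and $\Lambda=[-HC_r/\mu,HC_r/\mu]$. The state $\bot$ is absorbing and has zero reward. Unused states are unreachable copies of $\bot$. Wherever we do not specify the expert, it plays a fixed action.

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:coins}
Let $\gamma\ge1/2$, $0<\delta\le1/(2H)$ and $J\ge2$. Draw $a_1,\dots,a_k$ independently and uniformly from $\{1,\dots,J\}$. Let coin $(i,a)$ have bias $\gamma+\delta\mathbf 1\{a=a_i\}$. Suppose an algorithm makes at most $N\le kJ/(1024H\delta^2)$ adaptive tosses and outputs nonnegative vectors $p_1,\dots,p_k\in\R^J$, each with sum at most $1$. Then $\frac1k\sum_i\E\,p_i(a_i)\le3/4$.
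\end{lemma}

\begin{proof}
Let $p_i'=p_i$ if the coins of group $i$ are tossed at most $8N/k$ times, and let $p_i'=0$ otherwise. At most $k/8$ groups exceed this count, so it suffices to prove $\E\,p_i'(a_i)\le5/8$.

Fix $i$, condition on the other hidden indices, and stop the algorithm just before it exceeds the count in group $i$. Let $N_a$ be the number of tosses of coin $(i,a)$ in the stopped run. Let $\E_a$ refer to $a_i=a$, and let $\E_0$ refer to the model in which every coin of group $i$ has bias $\gamma$. The divergence of a $\gamma$-coin from a $(\gamma+\delta)$-coin is at most $\delta^2/((\gamma+\delta)(1-\gamma-\delta))\le4H\delta^2$. By the chain rule and Pinsker's inequality,
\[
\E_a\,p_i'(a)\le\E_0\,p_i'(a)+\sqrt{2H\delta^2\,\E_0N_a}.
\]
Average over $a$ and use $\sum_aN_a\le8N/k$. This gives $\E\,p'_i(a_i)\le\frac1J+\sqrt{16H\delta^2N/(kJ)}\le\frac12+\frac18$.
\end{proof}

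For $y\in[0,1]$, let $\Phi(y)=1/(1-\gamma(\gamma+\delta-\delta y))$. This is the discounted time spent in a state with self-loop probability $\gamma+\delta-\delta y$. For $\gamma$ and $\delta$ as in Lemma~\ref{lem:coins},
\begin{equation}\label{eq:phi}
H/2\le\Phi(y)\le H,\qquad\Phi(0)-\Phi(y)=\gamma\delta y\,\Phi(0)\Phi(y)\ge H^2\delta y/8.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

{\bf Part (a):} From the initial state, action $1$ leads to an absorbing state $s_+$, and all other actions lead to $\bot$. Let $r_\alpha(s,a)=C_r\alpha\mathbf 1\{s=s_+\}$, so the problem is centered. If the learner and the expert play action $1$ with probabilities $p$ and $p_E$, then
\[
g(\pi)-g^*=\gamma^2\Gamma(p-p_E)^2/2\ge\Gamma(p-p_E)^2/8.
\]
Let $m'=\max\{m,1\}$, $\delta=1/(8\sqrt{m'})$ and $p_E=\frac12\pm\delta$. The two laws of the data have divergence at most $32m'\delta^2=1/2$, and hence total variation distance at most $1/2$. Under one of them, $|p-p_E|\ge\delta$ with probability at least $1/4$. Thus $\epsilon\ge\Gamma/(2048m')$, which proves (a) for $c<1/2048$.

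{\bf Part (b):} Let $k=S-1$ and $J=A-1$. The states are $1,\dots,k,\bot$, the actions are $0,\dots,J$, and $\zeta$ is uniform on $\{1,\dots,k\}$. At state $i$, the actions $0$ and $a_i$ stay at $i$ with probability $\gamma+\delta$, and the other actions stay with probability $\gamma$. The remaining probability goes to $\bot$. The expert always plays $0$, so its episodes reveal nothing about the $a_i$. Every informative transition is a toss of a coin in Lemma~\ref{lem:coins}. Set
\[
r_\alpha(s,a)=\mathbf 1\{s\ne\bot\}\big(C_r\alpha+\sigma\mathbf 1\{a\ne0\}\big).
\]
For a policy $\pi$, let $z_i=\pi(0|i)$ and $y_i=1-z_i-\pi(a_i|i)$, with averages $z$ and $y$ over $i$. Put $W=\frac1k\sum_i(\Phi(0)-\Phi(y_i))\in[0,H]$. Then
\[
F(\pi,\alpha)=C_r\alpha W-\frac{\mu\alpha^2}2-\frac\sigma k\sum_i(1-z_i)\Phi(y_i).
\]
The policy that plays $a_i$ at each $i$ is optimal, with $\alpha^*=0$ and $\sigma_*=\sigma$. Maximizing over $\alpha$ gives
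\begin{equation}\label{eq:gap}
g(\pi)-g^*=\frac{C_r^2W^2}{2\mu}+\sigma W+\frac\sigma k\sum_iz_i\Phi(y_i).
\end{equation}
Choose $w=\min\{2\epsilon/\sigma,\,2\sqrt{\mu\epsilon}/C_r\}$ and $\delta=64w/H^2$. Then $\delta\le1/(2H)$ whenever $\epsilon\le H\sigma/256$. Suppose $N\le kJ/(1024H\delta^2)$. Lemma~\ref{lem:coins} gives $\E y+\E z\ge1/4$. If $\E z\ge1/8$, the mean of \eqref{eq:gap} is at least $H\sigma/16>\epsilon$. Otherwise $\E y\ge1/8$, so $\E W\ge w$ by \eqref{eq:phi}, and the mean of \eqref{eq:gap} is at least $C_r^2w^2/(2\mu)+\sigma w\ge2\epsilon$. Both cases contradict the guarantee. Hence $N>kJH^3/(2^{22}w^2)$, which proves (b).

{\bf Part (c):} Use the same construction with $\sigma=0$ in the reward, with $J=A$ and without action $0$. Let the expert play $a_i$ at state $i$. Draw the $m$ episodes in advance, condition on their initial states, and reveal $a_i$ for those states. At least $k/2$ indices remain independent of the episodes. Take $w=2\sqrt{\mu\epsilon}/C_r$ and $\delta=64w/H^2$, so that $\delta\le1/(2H)$ whenever $\epsilon\le2^{-16}\Gamma$. If $N\le kJ/(2048H\delta^2)$, then Lemma~\ref{lem:coins} applied to the remaining indices gives $\E y\ge1/8$. As before, \eqref{eq:gap} then has mean at least $2\epsilon$. This contradiction proves (c).

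{\bf Part (d):} Let $k=\lfloor(S-1)/3\rfloor$ and $J=2$, and let $\zeta$ be uniform on the states $1,\dots,k$. At state $i$, action $0$ leads to $\bot$, and action $a\in\{1,2\}$ leads to a state $(i,a)$. Under every action, $(i,a)$ has self-loop probability $\gamma+\delta\mathbf 1\{a=a_i\}$ and otherwise moves to $\bot$. The expert plays $0$. For all $\alpha$, the reward is $\sigma$ at the states $(i,a)$ and $0$ elsewhere. By \eqref{eq:soft} and Pinsker's inequality,
\[
g_\lambda(\pi)-g_\lambda^*\ge\frac\lambda{2k}\sum_i\norm{\pi(\cdot|i)-\pi^*(\cdot|i)}_1^2.
\]
Take $\delta=512\sqrt{\lambda\epsilon}/(\sigma H^2)$. For small $c$ we have $\delta\le1/(2H)$ and $\epsilon\le\lambda/256$. By \eqref{eq:phi}, the soft Q-values at state $i$ satisfy
\[
Q^*(i,a_i)-Q^*(i,3-a_i)=\gamma\sigma(\Phi(0)-\Phi(1))\ge32\sqrt{\lambda\epsilon},
\]
and both exceed $Q^*(i,0)=0$. Therefore
\[
\rho:=\pi^*(a_i|i)-\pi^*(3-a_i|i)\ge\tfrac23\tanh\big(16\sqrt{\epsilon/\lambda}\big)\ge\tfrac{16}3\sqrt{\epsilon/\lambda}.
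\]
Guess $a_i$ to be the action in $\{1,2\}$ to which the output policy gives more mass. A wrong guess implies $\norm{\pi(\cdot|i)-\pi^*(\cdot|i)}_1\ge\rho$. If $N\le2k/(1024H\delta^2)$, Lemma~\ref{lem:coins} shows that at least a quarter of the guesses are wrong in expectation. The expected gap is then at least $\lambda\rho^2/8>\epsilon$. This contradiction proves (d). \qed

\end{document}
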